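# DOUBLY EXPONENTIAL BRANCH-AND-BOUND TREES FOR INVERSE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inverse linear complementarity problems with linear objectives (LPECs) can be solved by branching on complementarity pairs that the solution of the current relaxation violates. We study how the size of the resulting tree depends on the number $k$ of equations in standard form. Scholtes observed that for $k=1$ every vertex of the relaxation is feasible. For every $k\ge5$ we construct an LPEC with $O(2^k)$ variables on which the scheme generates at least $2^{2^{k-4}}$ nodes under every branching rule, even if the optimal value is known in advance. The bound survives small perturbations of all data. Yet the unperturbed example has a tree with $O(2^k)$ nodes if one may also branch on satisfied pairs. Conversely, if the relaxation is solvable and the optimal value is finite and known, a simple rule limits the depth of the tree to $(k-1)2^{k-2}$, whatever the number of pairs. Most-violated branching and strong branching admit no such bound, already for $k=6$.

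**Keywords.** Branch-and-Bound, Branching Rule, Inverse Complementarity Problem, Linear Program with Equilibrium Constraints, Lower Bound

## 1 Introduction

A complementarity constraint offers a choice between two equations and thereby suggests a global optimization method. One solves the problem without the complementarity conditions, selects a condition that the solution violates, and tries both ways of enforcing it. Scholtes [8, Section 3.2] describes this canonical scheme and proposes to accelerate it by improving its feasible points with active set methods. Branching on complementarity pairs also underlies the solver of Yu, Mitchell and Pang [10].

In a footnote, Scholtes identifies a class of LPECs for which no search is needed [8, footnote 5]. If the number of inequalities exceeds the dimension by at most one, then every vertex of the relaxation is feasible. We call the difference between these two numbers the *excess* $k$. It is the number of equations when the problem is written in standard form. Our question is how far this observation can be extended. Does a small excess force a small tree, however many complementarity pairs there are?

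We show that a suitable rule does bound the tree in terms of $k$ alone, but that the bound is necessarily doubly exponential. Consider feasible LPECs of excess $k$ with a solvable relaxation, and suppose the optimal value is supplied as the initial upper bound. Let $S(k)$ be the worst-case number of nodes when the best branching rule is used for each problem. We prove that

$$2^{k-4}\ \le\ \log_2 S(k)\ \le\ (k-1)2^{k-2}+1\qquad(k\ge5).\tag{1}$$

Thus $\log_2\log_2S(k)=k+O(\log k)$. The lower bound is our main result. It holds on an open set of data, and hence also under the linear independence constraint qualification (LICQ). Since the optimal value is known from the start, no local optimization method can reduce it.

Exponential lower bounds for branch-and-bound go back to Jeroslow [6]; see [2] for general disjunctions. The work closest to ours is that of Dey, Dubey, Molinaro and Shah [3]. They give a binary program for which every tree that branches only on fractional variables is exponential, while a tree that may branch on integral variables has linear size. We borrow from them the idea of auxiliary variables that would be decisive for branching but never qualify for it. Binary programs cannot yield (1), however. Each binary variable adds one to the excess, so their trees have fewer than $2^{k+1}$ nodes. Our example needs exponentially many pairs to share a few equations, and it needs both children of a node to remain difficult again and again. Buchheim and Duer [1] study the parameterized complexity of bilevel linear programs in the dimensions of the lower level, which is a question about problems rather than trees. We are not aware of an earlier lower bound that is doubly exponential in the excess.

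Section 2 introduces a small blending model on which our examples are built, and Section 3 fixes the terminology. The lower bound is presented in Section 4 and the upper bound in Section 5. In Section 6 we return to the blending model to show that two standard rules fail at constant excess. Section 7 discusses the scope of the results. All proofs are collected in the appendix.

## 2 Blending with three equations: A motivating example

Let $n\ge2$ and $0<\epsilon\le1/(4n)$. A producer chooses among the grades $j=0,\dots,n-1$, where grade $j$ requires quality $4j+\epsilon$. The product is blended from ingredients of quality $p\in\{4j-1,4j,4j+1\}$, $j=0,\dots,n-1$. With nonnegative shares $e_j$ for the grades and $y_p$ for the ingredients, the constraints are

$$\sum_je_j=1,\qquad\sum_py_p=1,\qquad\sum_pp\,y_p-\sum_j4j\,e_j=\epsilon.\tag{2}$$

The cost is

$$\varphi(e,y)=\sum_j16j(n-j)\,e_j+\sum_p(p^2+\gamma_p)\,y_p,$$

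where $\gamma_p=2$ if $p$ is a multiple of $4$ and $\gamma_p=0$ otherwise. We say that $e_j,y_{4j-1},y_{4j},y_{4j+1}$ form *stage* $j$, and denote their sum by $M_j$. Every stage $j\le n-2$ carries two complementarity conditions,

$$y_{4j-1}\,y_{4j+1}=0\quad\text{(side pair)},\qquad e_j\,y_{4j}=0\quad\text{(centre pair)}.\tag{3}$$

The last stage carries none.

Suppose we drop (3) and instead fix a set of variables at zero. This *zero set* is of *type* $(t,0)$, where $0\le t\le n-1$, if it consists of $e_j$ and exactly one of $y_{4j-1},y_{4j+1}$ for each $j<t$. There are $2^t$ such sets. For $t\le n-2$, adding $y_{4t-1}$ gives a set of type $(t,-)$, and adding $y_{4t+1}$ gives a set of type $(t,+)$. We call the sets of these three types with $t\le n-2$ *regular*.

The following lemma solves the associated linear programs. It allows for discounts $\theta_j$, which we shall need in Section 4.

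**Lemma 1** *Let $t\le n-2$ and let $\theta_j\in[0,\frac12]$ with $\theta_t=0$. Given a zero set of type $(t,0)$, $(t,-)$ or $(t,+)$, minimize $\varphi-\sum_j\theta_jM_j$ over the nonnegative solutions of (2) that vanish on this set. The minimizer is unique and has value less than $16nt+\frac92$. Its positive components are $e_t=1$ and*

$$\begin{array}{lll}(t,0):&y_{4t-1}=(1-\epsilon)/2,&y_{4t+1}=(1+\epsilon)/2,\\ (t,-):&y_{4t}=1-\epsilon,&y_{4t+1}=\epsilon,\\ (t,+):&y_{4t}=1-\epsilon/3,&y_{4t+3}=\epsilon/3.\end{array}$$

*These three variables form a basis, and every other variable outside the zero set has reduced cost at least $1$.*

At type $(t,0)$ the only violated condition is the side pair of stage $t$. Its two branches lead to the types $(t,-)$ and $(t,+)$. In both, the only violated condition is the centre pair of stage $t$, and the branch $e_t=0$ leads to type $(t+1,0)$. The number of subproblems therefore doubles at each stage, although the subproblems of type $(t+1,0)$ all have the same solution.

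This does not yet give a large tree. The conditions (3) can be met cheaply by blending ingredients of different stages, and the resulting upper bound would end the search. We need further constraints that exclude such blends without offering anything else to branch on.

## 3 Branch-and-bound for LPECs

### 3.1 The excess

An LPEC minimizes a linear function subject to

$$Az\le a,\qquad Bz=b,\qquad\min\{G(z),H(z)\}=0,$$

where $A$ has $l$ rows and $G,H$ are affine maps with $m$ components each. Its relaxation RLP replaces the last condition by $G(z)\ge0$, $H(z)\ge0$. As in [8], we assume that the feasible set of RLP is pointed. The excess is

$$k=l+2m-\dim\{z\mid Bz=b\}.$$

In the absence of equations, the condition in [8, footnote 5] is precisely $k\le1$.

By pointedness, the $N=l+2m$ slack variables determine $z$. They range over an affine space of codimension $k$. Up to a constant in the objective, the LPEC therefore has the standard form

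$$\begin{array}{ll}\min&c^\top x\\ s.t.&Wx=w,\quad x\ge0\\ &x_jx_{j'}=0,\quad\{j,j'\}\in\mathcal P,\end{array}\tag{4}$$

where $W$ is a $k\times N$ matrix of rank $k$ and $\mathcal P$ consists of $m$ disjoint pairs. Conversely, (4) is an LPEC of excess $k$. A vertex of RLP has at most $k$ positive components, which explains the case $k\le1$.

We assume throughout that $k\ge1$, that RLP has an optimal solution, and that (4) is feasible. The optimal value of (4) is denoted by $f^*$.

### 3.2 Branching on violated pairs

A node of the tree is a zero set, and the root is the empty set. A node is evaluated by computing an optimal vertex of RLP with the variables of the zero set fixed at zero. The node is closed in three cases: this program is infeasible, its value is not below the current upper bound, or the vertex is feasible for (4). In the last case the upper bound is updated.

Otherwise a *branching rule* selects a pair $\{j,j'\}$ that is *violated* at the vertex, that is, $x_j>0$ and $x_{j'}>0$. Two children are created by adding $x_j$ or $x_{j'}$ to the zero set. Upper bounds may come from any source, provided they are at least $f^*$. We refer to this procedure as *the scheme*.

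A node of value less than $f^*$ can never be closed. Our lower bounds count such nodes and their children, so they do not depend on the upper bounds or on the order in which nodes are processed.

## 4 A lower bound for every branching rule

Let $d\ge1$ and $n=2^d$. Label the stages with the $n$ distinct vectors $s(j)\in\{-1,1\}^d$, and put

$$\eta=\frac1{4n},\qquad\epsilon=\frac\eta d,\qquad\kappa=\frac1{4d}.$$

We add nonnegative variables $u_i,v_i,r$ to the blending model and consider

$$\begin{array}{lll}\min&\varphi(e,y)+\kappa r\\ s.t.&(2),\ (3)\\ &u_i-v_i=\sum_js_i(j)M_j,&i=1,\dots,d\\ &\sum_i(u_i+v_i)-r=2d-\eta\\ &u_iv_i=0,&i=1,\dots,d\\ &e,y,u,v,r\ge0.\end{array}\tag{5}$$

All costs are nonnegative, and all data are fractions with numerators and denominators of size $O(n^2)$.

The new pairs have a simple role. If they are satisfied, then the $\ell_1$-norm of $\sum_jM_js(j)$ is at least $2d-\eta$. Since $\sum_jM_j=2$, almost all of the mass must lie in a single stage, and (3) then leaves only the expensive last stage. The solutions in Lemma 1, however, already lie almost entirely in one stage. They satisfy the new pairs of their own accord, and so the scheme cannot branch on them.

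**Proposition 2** *Let $k\ge5$, $d=k-4$ and $n=2^d$. Then (5) is an LPEC of excess $k$ with $4n+2d+1$ variables and $2n-2+d$ pairs. It and its relaxation have optimal solutions, and the following statements hold for every branching rule.*

1. *The scheme generates at least $2^n=2^{2^{k-4}}$ nodes.*
2. *It generates at least $2^{n/2}$ nodes before it has established the lower bound $f^*/2$.*
3. *Statement 1 remains true for all data $(W,w,c)$ in a neighbourhood of those of (5). For almost all of these data, LICQ holds at every feasible point of RLP.*

At each regular node the optimal solution is unique and violates exactly one pair. Neither the linear programming solver nor the branching rule has a choice to make there. The next proposition shows that the difficulty is caused entirely by the restriction to violated pairs.

**Proposition 3** *If branching on satisfied pairs is permitted, then (5) can be solved with at most $8n-7$ nodes.*

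## 5 A rule whose trees are bounded in terms of the excess

We now show that the growth rate in Proposition 2 is essentially the worst possible. The following *list rule* maintains a single list of pairs, which is initially empty. When a node is to be branched, we proceed as follows.

1. If its vertex violates no listed pair, add all the pairs that it violates to the list.
2. Branch on any listed pair that the vertex violates.

The rule thus prefers pairs that were violated earlier. The choice in step 2 is free and may be made by any other criterion.

The analysis rests on a property of dual solutions. A *piece* of (4) is obtained by *blocking* one variable of each pair, that is, by fixing it at zero. A dual solution for a piece may in general have negative reduced costs at all $m$ blocked variables. The next lemma shows that $k-1$ of them suffice.

**Lemma 4** *Suppose the optimal value of RLP is less than $f^*$. For every piece there is an $\omega\in\mathbb R^k$ with $w^\top\omega=f^*$ such that $c-W^\top\omega$ has at most $k-1$ negative components, all of which belong to blocked variables.*

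The fixed point argument for this lemma is modelled on Harder's construction of M-stationary multipliers [4]; see also [9]. We combine it with an averaging argument of the kind used by Nisan and Szegedy [7] to bound the number of variables of a Boolean function of low degree.

**Proposition 5** *Suppose the scheme uses the list rule and branches only at nodes of value less than $f^*$. Then the list never contains more than $L=(k-1)2^{k-2}$ pairs. The tree has depth at most $L$ and fewer than $2^{L+1}$ nodes.*

The hypothesis holds if $f^*$ is the initial upper bound, so Propositions 2 and 5 together give (1). For $k=1$ we recover the observation of [8].

The hypothesis also holds without advance knowledge of $f^*$ if the vertices of RLP have distinct objective values and an open node of least value is always processed next. Indeed, until the optimal vertex has been found, some open node contains it. The selected node then has value at most $f^*$, and in the case of equality its solution is that vertex.

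## 6 The blending model revisited

One may ask whether a familiar rule would do as well as the list rule. *Most-violated branching* selects a violated pair that maximizes $x_jx_{j'}$, or alternatively $\min\{x_j,x_{j'}\}$. *Strong branching* evaluates both children for every violated pair and compares the increases in value. We use only one property of it: a pair is not selected if the two children of another violated pair both have larger values than both of its own children.

Let $n\ge2$ and $\epsilon=1/(4n)$, and consider

$$\begin{array}{ll}\min&\varphi(e,y)+u_2\\ s.t.&(2),\ (3)\\ &u_1=v_1,\quad u_2=v_2,\quad u_1+u_2=(1-e_{n-1})/4\\ &u_1v_1=0,\quad u_2v_2=0\\ &e,y,u,v\ge0.\end{array}\tag{6}$$

The two new pairs force $e_{n-1}=1$. This time one of them is violated at every regular node. The violation is small, however, and branching on it merely moves it to the other pair.

**Proposition 6** *The LPEC (6) has excess $6$ and $2n$ pairs. With most-violated branching or strong branching, the scheme generates at least $2^n$ nodes.*

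By contrast, the tree size of the list rule on (6), under the hypothesis of Proposition 5, is bounded independently of $n$.

## 7 Conclusions and extensions

The absence of branching at excess one extends to a bound on the tree for every excess, provided the rule is chosen with care. The best such bound is $2^{2^{k+O(\log k)}}$. The two exponents in (1) differ by a factor of order $k$, and we have not shown that this factor is needed for the list rule.

The lower bounds apply to any implementation that differs from the scheme only in its upper bounds, its node order or its choice among violated pairs. They do not cover cutting planes, presolving, or methods that reuse a dual solution at several nodes, such as the one in [5]. Proposition 3 shows that a small departure from the scheme can make an exponential difference.

Finally, the upper bound depends on the linearity of the objective. Consider the minimization of $\sum_{j=1}^{2m}(x_j-1)^2$ over $x\ge0$ with $m$ complementarity pairs and no equations. The value of each node equals its depth, while the optimal value is $m$. For convex quadratic objectives the scheme can therefore need the complete binary tree even at excess zero.

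## 8 Appendix: Proofs of propositions

We begin with an identity that is used repeatedly. Fix a stage $t$ and numbers $\lambda,\mu,\theta_j$. Write $\xi_p=p-4t$, and let $j(p)$ be the stage of $y_p$. Given the first two equations in (2), the third is equivalent to

$$\sum_p\xi_py_p-\sum_j4(j-t)e_j=\epsilon.\tag{7}$$

Expanding $p^2$ and $(4j)^2$ about $4t$, we find that every solution of (2) satisfies

$$\sum_pp^2y_p-\sum_j16j^2e_j=\sum_p\xi_p^2y_p-\sum_j16(j-t)^2e_j+8t\epsilon.$$

Together with (2) and (7), this gives

$$\varphi-\sum_j\theta_jM_j=16nt+8t\epsilon+\lambda+\mu\epsilon+\sum_p\rho_py_p+\sum_j\sigma_je_j,\tag{8}$$

where

$$\rho_p=\xi_p^2+\gamma_p-\lambda-\mu\xi_p-\theta_{j(p)},\qquad\sigma_j=(j-t)\bigl(16n-16(j-t)+4\mu\bigr)-\theta_j.$$

**Lemma 1** *Let $t\le n-2$ and let $\theta_j\in[0,\frac12]$ with $\theta_t=0$. For a zero set of type $(t,0)$, $(t,-)$ or $(t,+)$, the point listed in Section 2 is the unique minimizer of $\varphi-\sum_j\theta_jM_j$ and has value less than $16nt+\frac92$. Its positive variables form a basis, and every other variable outside the zero set has reduced cost at least $1$.*

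**Proof.** The listed points satisfy (2) and vanish on the respective zero sets. In each case the three positive variables have independent columns, since the two ingredients differ in quality. We apply (8) with the following values of $\lambda$ and $\mu$. The last column shows the resulting coefficients in stage $t$.

| type | $\lambda$ | $\mu$ | $(\rho_{4t-1},\rho_{4t},\rho_{4t+1})$ |
|---|---|---|---|
| $(t,0)$ | $1$ | $0$ | $(0,\ 1,\ 0)$ |
| $(t,-)$ | $2$ | $-1$ | $(-2,\ 0,\ 0)$ |
| $(t,+)$ | $2$ | $(7-\theta_{t+1})/3$ | $(\mu-1,\ 0,\ -1-\mu)$ |

The negative entries in the last column belong to variables in the zero set. In the third row, $\mu-1\ge7/6$.

In all three cases $\lambda\le2$ and $-1\le\mu\le7/3$. An ingredient outside stage $t$ has $|\xi_p|\ge3$, and we distinguish three ranges.

- If $\xi_p\le-3$, then $\rho_p\ge\xi_p^2-|\xi_p|-\frac52>1$.
- If $\xi_p\ge4$, then $\rho_p\ge\xi_p^2-\frac73\xi_p-\frac52>1$.
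- If $\xi_p=3$, then $\rho_p\ge9-\frac52$ for the first two types, and $\rho_p=0$ for type $(t,+)$.

The variables $e_j$ with $j<t$ are in the zero set, and $\sigma_t=0$. For $j>t$ we have $j-t\le n-1$ and hence $\sigma_j\ge12(j-t)-\theta_j>1$.

Thus the coefficients in (8) vanish on the listed basis and are at least $1$ on all other variables outside the zero set. They are the reduced costs, and the listed point is the unique minimizer. Its value is $16nt+8t\epsilon+\lambda+\mu\epsilon$. This is less than $16nt+\frac92$ because $8t\epsilon<2$, $\lambda\le2$ and $\mu\epsilon\le7/24$. □

**Proposition 2** *Let $k\ge5$, $d=k-4$ and $n=2^d$. Then (5) is an LPEC of excess $k$ with $4n+2d+1$ variables and $2n-2+d$ pairs. It and its relaxation have optimal solutions. For every branching rule, the scheme generates at least $2^n$ nodes, and at least $2^{n/2}$ before it has established the lower bound $f^*/2$. The first bound holds for all nearby data, and almost all of these satisfy LICQ at every feasible point of RLP.*

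**Proof.** Fix a stage $t$. Let $(\hat u_i,\bar u_i)$ denote $(u_i,v_i)$ if $s_i(t)=1$, and $(v_i,u_i)$ otherwise. Let $h_j$ be the number of coordinates in which $s(j)$ and $s(t)$ differ. By (2) we have $\sum_jM_j=2$, so the $d+1$ additional equations of (5) are equivalent to

$$\hat u_i=\bar u_i+2-2\sum_{j:\,s_i(j)\ne s_i(t)}M_j,\qquad r=\eta+2\sum_i\bar u_i-2\sum_jh_jM_j.\tag{9}$$

The objective therefore equals

$$\kappa\eta+2\kappa\sum_i\bar u_i+\varphi-\sum_j\theta_jM_j,\qquad\theta_j=\frac{h_j}{2d}\in[0,\tfrac12],\quad\theta_t=0.\tag{10}$$

*Feasibility.* Take $t=n-1$, $e_t=1$, $y_{4t\pm1}=(1\pm\epsilon)/2$, $\hat u_i=2$ and $r=\eta$, and set all other variables to zero. This point is feasible for (5), since the last stage has no pairs. Its $d+4$ positive variables form a basis, because (9) determines $\hat u$ and $r$ from the other variables. Hence $W$ has rank $k=d+4$. As all costs are nonnegative, both (5) and its relaxation have optimal solutions.

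*The regular nodes.* Consider a regular node of stage $t\le n-2$, and ignore for the moment the sign constraints on $\hat u$ and $r$. By (10) and Lemma 1, the unique minimizer has $\bar u=0$ and the components $(e,y)$ listed in that lemma. Its mass outside stage $t$ is at most $\epsilon/3$. By (9),

$$\hat u_i\ge2-2\epsilon/3>0,\qquad r\ge\eta-2d\epsilon/3=\eta/3>0.$$

The point is thus feasible, and it is the unique solution of the node. It is a nondegenerate basic solution, and all nonbasic variables outside the zero set have positive reduced costs. Its value is less than $16nt+\frac92+\kappa\eta<16nt+5$. It satisfies all pairs $\{u_i,v_i\}$. It violates only the side pair of stage $t$ at type $(t,0)$, and only the centre pair of stage $t$ at types $(t,\pm)$.

*The optimal value.* Take any feasible point of (5). The pairs $\{u_i,v_i\}$ are satisfied and every sign vector labels a stage, so there is a stage $t$ with $\bar u=0$. Since $r\ge0$ and $h_j\ge1$ for $j\ne t$, (9) gives

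$$\sum_{j\ne t}M_j\le\eta/2.\tag{11}$$

All coefficients in (7) are less than $4n$ in absolute value. Hence

$$|y_{4t+1}-y_{4t-1}|\le\epsilon+4n\cdot\eta/2\le\tfrac58.\tag{12}$$

Suppose $t\le n-2$. By (11) we have $e_t>0$, so the centre pair forces $y_{4t}=0$. The side pair and (11) then give

$$|y_{4t+1}-y_{4t-1}|=y_{4t+1}+y_{4t-1}\ge1-\eta/2\ge\tfrac{15}{16},$$

which contradicts (12). Therefore $t=n-1$.

Now apply (8) with $\lambda=\mu=0$ and all $\theta_j=0$. Then $\rho_p\ge0$, $\sigma_t=0$ and $\sigma_j\ge-32n^2$. In view of (11),

$$f^*\ge16n(n-1)-32n^2\cdot\eta/2=16n(n-2)+12n.\tag{13}$$

*Counting nodes.* By (13), every regular node has value less than $f^*$. If it is generated, it must be branched, and only one pair is available. The root has type $(0,0)$. A regular node of type $(t,0)$ has children of types $(t,-)$ and $(t,+)$, and each of these has a child of type $(t+1,0)$. By induction, the scheme generates all $2^t$ nodes of type $(t,0)$ for $t=0,\dots,n-1$. Together with the two children of the root, these are more than $2^n$ nodes. This proves statement 1.

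A regular node of stage $t\le n/2-1$ has value less than $8n^2-16n+5$. By (13), $f^*/2\ge8n^2-10n$, which is larger. All these nodes must therefore be branched before the bound $f^*/2$ is established, and this generates all $2^{n/2}$ nodes of type $(n/2,0)$. This proves statement 2.

*Perturbations.* There are finitely many regular nodes. For data sufficiently close to those of (5), their optimal bases remain nondegenerate, keep their positive reduced costs, and have values less than $16n(n-2)+5$. They therefore remain uniquely optimal and violate the same pairs. The nondegenerate feasible basis from the first step persists as well. It remains to show that nearby problems have no feasible point of value at most $16n(n-2)+5$.

Suppose otherwise, and take a sequence of such points for data converging to those of (5). If a subsequence is bounded, one of its accumulation points is feasible for (5) and contradicts (13). If not, normalizing and passing to a limit gives an $x\ge0$ with $x\ne0$, $Wx=0$ and $c^\top x\le0$. The homogeneous equations imply $e=y=0$, $u=v$ and $r=2\sum_iu_i$. Then $c^\top x=\kappa r\le0$ forces $x=0$, a contradiction. The count of statement 1 thus applies without change.

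Finally, for almost all data, $w$ lies in no proper subspace spanned by columns of $W$. The columns belonging to the positive components of any feasible point of RLP then span $\mathbb R^k$. This is equivalent to LICQ at that point. □

**Proposition 3** *If branching on satisfied pairs is permitted, then (5) can be solved with at most $8n-7$ nodes.*

**Proof.** Branch first on the $d$ pairs $\{u_i,v_i\}$. This takes at most $2n-1$ nodes. Each of the $n$ resulting subproblems imposes $\bar u=0$ for one stage $t$, so that (11) and (12) hold on its feasible set.

If $t\le n-2$, branch on the centre pair and the side pair of stage $t$. This takes at most six more nodes. The argument following (12) used no other pairs, so all resulting leaves are infeasible.

Now let $t=n-1$, and take a feasible point of the subproblem. Keep $e$, and replace $y$ by the vector whose only nonzero components are

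$$y_{4t\pm1}=(1\pm\zeta)/2,\qquad\zeta=\epsilon+\sum_j4(j-t)e_j.$$

By (11) we have $|\zeta|\le5/8$, so the new vector is nonnegative, and it satisfies (2). No $M_j$ with $j\ne t$ increases. Hence $\hat u$ and $r$, as given by (9), remain nonnegative.

Apply (10) and (8) with $\lambda=1$ and $\mu=0$. Then $\rho_{4t\pm1}=0$ and all other $\rho_p$ are positive. The replacement therefore lowers the objective strictly, unless $y$ was already supported on $\{4t-1,4t+1\}$. Every optimal solution of the subproblem thus has this support and satisfies (3), so the node is closed. The total number of nodes is at most $2n-1+6(n-1)=8n-7$. □

**Lemma 4** *Suppose the optimal value of RLP is less than $f^*$. For every piece there is an $\omega\in\mathbb R^k$ with $w^\top\omega=f^*$ such that $c-W^\top\omega$ has at most $k-1$ negative components, all of which belong to blocked variables.*

**Proof.** We have $w\ne0$, since otherwise $x=0$ would be optimal for RLP and feasible for (4). Hence $Y=\{\omega\mid w^\top\omega=f^*\}$ is an affine space of dimension $k-1$.

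Let $\omega^0$ be an optimal dual solution of RLP. It is dual feasible for every piece, and $w^\top\omega^0<f^*$. Every piece is infeasible or has value at least $f^*$. By linear programming duality, it therefore has a dual feasible point with $w^\top\omega\ge f^*$. The segment from this point to $\omega^0$ meets $Y$. Thus every piece has a dual feasible point in $Y$.

Now fix the given piece. For the $i$-th pair, let $\alpha_i(\omega)$ and $\beta_i(\omega)$ be the components of $c-W^\top\omega$ that belong to the unblocked and the blocked variable, respectively. For each $b\in\{0,1\}^m$, choose a dual feasible point $\omega^b\in Y$ of the piece that differs from the given one exactly in the pairs with $b_i=1$. Define

$$\omega(\tau)=\sum_b\Bigl(\prod_{i:\,b_i=1}\tau_i\prod_{i:\,b_i=0}(1-\tau_i)\Bigr)\omega^b,\qquad\tau\in[0,1]^m.$$

This point lies in the convex hull $Q\subseteq Y$ of the $\omega^b$. On $Q$, the reduced costs of all unpaired variables are nonnegative. Moreover, $\tau_i=0$ implies $\alpha_i(\omega(\tau))\ge0$, and $\tau_i=1$ implies $\beta_i(\omega(\tau))\ge0$.

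Choose $\delta\in\mathbb R^m$ with positive components such that no $k$ of the equations $\alpha_i(\omega)+\delta_i=0$ have a common solution in $Y$. Almost every positive $\delta$ will do, because an affine image of $Y$ in $\mathbb R^k$ is a null set. Consider the continuous map of $[0,1]^m$ into itself whose $i$-th component is the projection of

$$\tau_i+\alpha_i(\omega(\tau))+\delta_i$$

onto $[0,1]$. By Brouwer's theorem it has a fixed point $\tau$. Put $\omega=\omega(\tau)$.

- The case $\tau_i=0$ cannot occur, since it would give $\alpha_i(\omega)+\delta_i>0$.
- If $0<\tau_i<1$, then $\alpha_i(\omega)+\delta_i=0$. This happens for at most $k-1$ indices.
- If $\tau_i=1$, then $\alpha_i(\omega)+\delta_i\ge0$ and $\beta_i(\omega)\ge0$.

Hence $\alpha_i(\omega)\ge-\delta_i$ for all $i$, and $\beta_i(\omega)\ge0$ for all but at most $k-1$ indices. Let $\delta$ tend to zero through admissible values. Since $Q$ is compact, we may pass to a subsequence along which $\omega$ converges and the set of exceptional indices is constant. The limit has the required properties. □

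**Proposition 5** *Suppose the scheme uses the list rule and branches only at nodes of value less than $f^*$. Then the list never contains more than $L=(k-1)2^{k-2}$ pairs. The tree has depth at most $L$ and fewer than $2^{L+1}$ nodes.*

**Proof.** If the root is closed, there is nothing to prove. Otherwise the value of RLP is less than $f^*$, and Lemma 4 applies.

Let $x^1,x^2,\dots$ be the vertices at which the list is extended, and let $F_\nu$ be the set of pairs violated by $x^\nu$. These sets are nonempty and pairwise disjoint, and their union is the list. Let $K_\nu$ be the set of pairs in which exactly one component of $x^\nu$ is positive. The feasible set of a node is a face of that of RLP, so $x^\nu$ is a vertex of RLP. Consequently

$$|K_\nu|+2|F_\nu|\le k.\tag{14}$$

Say that a piece *fits* $x^\nu$ if, in each pair of $K_\nu$, it blocks the variable that vanishes at $x^\nu$. A fraction $2^{-|K_\nu|}$ of all pieces fit $x^\nu$.

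We claim that no piece fits more than $k-1$ of the vertices $x^\nu$. Take $\omega$ from Lemma 4 for the piece. Then

$$(c-W^\top\omega)^\top x^\nu=c^\top x^\nu-f^*<0.$$

Thus some variable with negative reduced cost is positive at $x^\nu$, and this variable is blocked. If the piece fits $x^\nu$, the variable cannot belong to a pair in $K_\nu$, so it belongs to a pair in $F_\nu$. There are at most $k-1$ variables with negative reduced cost, and the sets $F_\nu$ are disjoint. The claim follows.

Averaging over all pieces, and using (14) and $4^a\ge4a$ for integers $a\ge1$, we obtain

$$k-1\ \ge\ \sum_\nu2^{-|K_\nu|}\ \ge\ 2^{-k}\sum_\nu4^{|F_\nu|}\ \ge\ 2^{2-k}\sum_\nu|F_\nu|.$$

Hence the list contains at most $L$ pairs. A pair that has been branched on is satisfied at all descendants, so no path uses it twice. The bounds on the depth and the number of nodes follow. □

**Proposition 6** *The LPEC (6) has excess $6$ and $2n$ pairs. With most-violated branching or strong branching, the scheme generates at least $2^n$ nodes.*

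**Proof.** The six equations are independent, and there are $2(n-1)+2$ pairs. Every feasible point has $u=v=0$ and hence $e_{n-1}=1$. Such points exist, since the last stage has no pairs. Applying (8) with $t=n-1$, $\lambda=\mu=0$ and $\theta=0$ gives $f^*\ge16n(n-1)$.

By Lemma 1 with $\theta=0$, the unique solution at a regular node consists of the listed point $(e,y)$ together with $u_1=v_1=\frac14$ and $u_2=v_2=0$. Its value is less than $f^*$. It violates $\{u_1,v_1\}$ and exactly one pair of (3). It suffices to show that the rules select the latter pair, for then the count in the proof of Proposition 2 applies.

Both components of the violated pair of (3) are at least $(1-\epsilon)/2\ge7/16$. This settles most-violated branching.

For strong branching, consider first the two children obtained from $\{u_1,v_1\}$. Both contain the point with the same $(e,y)$ and with $u_1=v_1=0$, $u_2=v_2=\frac14$. Their values therefore exceed that of the node by at most $\frac14$. We show that both children obtained from the pair of (3) gain at least $\frac78$, where an infeasible child has value $+\infty$. Since $u_2\ge0$, it suffices to bound the increase in $\varphi$. We use (8) with $\theta=0$ and with $\lambda,\mu$ from the proof of Lemma 1.

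At type $(t,0)$, the term $\lambda+\mu\epsilon$ rises from $1$ to at least $2-\epsilon$ in both children. The gain is at least $1-\epsilon\ge\frac78$.

At types $(t,\pm)$, the child with $e_t=0$ has $\sum_{j>t}e_j=1$ and so gains at least $1$. For the child with $y_{4t}=0$, put $a=1$ at type $(t,-)$ and $a=3$ at type $(t,+)$. By (2) and (7),

$$\sum_p(a-\xi_p)y_p+\sum_j4(j-t)e_j=a-\epsilon.\tag{15}$$

At type $(t,-)$ we have $\rho_p=(\xi_p-1)(\xi_p+2)+\gamma_p$, and each ingredient outside the child's zero set has $\xi_p\ge1$ or $\xi_p\le-3$. At type $(t,+)$ we have $\rho_p=(\xi_p-3)(\xi_p+\frac23)+\gamma_p$, and each such ingredient has $\xi_p\ge3$ or $\xi_p\le-1$. In both cases $\rho_p\ge(a-\xi_p)/a$ for these ingredients. Moreover, $\sigma_j\ge12(j-t)\ge4(j-t)/a$ for $j\ge t$. By (8) and (15), the gain is at least $(a-\epsilon)/a\ge\frac78$. □
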